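# Agnostic Learning over Unknown Samplable Distributions from Average-Case MKTP

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldberg and Kabanets (CCC, 2023) derived agnostic PAC learners for polynomial-size circuits, using random examples only, from average-case heuristics for time-bounded Kolmogorov complexity. Their learner based on $\mathsf{MKTP}$ has to be given the circuit that samples the examples. To do without that circuit they needed a heuristic for $\mathsf{MK^tP}$ or a worst-case algorithm for $\mathsf{MKTP}$. They asked whether the heuristic for $\mathsf{MKTP}$ is enough.

We show that it is. If $\mathsf{MKTP}$ has a randomized errorless heuristic scheme under the uniform distribution, then a single randomized polynomial-time algorithm agnostically learns $n$-input circuits of size $s\ge n$ to excess error $\varepsilon$

- over every unknown distribution samplable in time $T$ with $a$ bits of advice, given only the bounds $T$ and $a$, and
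- from $\widetilde O((s+T+a)/\varepsilon^2)$ random examples, for constant confidence.

For polynomial $s$ and $T+a=\widetilde O(s)$, this number of examples is optimal up to polylogarithmic factors. The learner still runs in polynomial time, with more examples, if the heuristic only recognizes $\nu$-bit strings that are compressible by $\nu^{1-\gamma}$ bits, for a constant $\gamma>0$. The proofs rest on a source coding theorem and a worst-case to average-case reduction that both preserve local decodability.

**Keywords and phrases** agnostic learning, KT complexity, meta-complexity, average-case complexity, sample complexity

## 1 Introduction

An algorithm that recognizes compressible strings can often be turned into a learning algorithm. Carmosino, Impagliazzo, Kabanets, and Kolokolova [10] did this for natural properties [28], which recognize the truth tables of small circuits. Their learner makes membership queries and works under the uniform distribution. Binnendyk et al. [6] extended it to distributions with a known sampler. Hirahara and Nanashima [19] obtained a learner that uses random examples only, is agnostic in the sense of [23], and works over unknown samplable distributions. They assumed that all of $\mathsf{NP}$ is easy on average.

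Goldberg and Kabanets [15] replaced this assumption with heuristics for two specific problems. The first, $\mathsf{MK^tP}$, asks whether a string is printed by a short program within a given time bound. The second, $\mathsf{MKTP}$ [2], is closer to circuit minimization: the program has to produce any requested bit of the string, and its running time is added to its length.

The two problems led to different conclusions. A heuristic for $\mathsf{MK^tP}$ gave learning over unknown samplable distributions. A heuristic for $\mathsf{MKTP}$ gave it only when the learner holds the sampler. Whether this restriction can be lifted is the second open question of [15]. We lift it, and our learner needs few examples.

**Theorem 1** (Learning from MKTP: Informal version)**.** *Suppose $\mathsf{MKTP}$ has an efficient errorless heuristic over the uniform distribution. Then polynomial-size circuits are agnostically PAC-learnable in polynomial time, from random examples, over every unknown distribution with a polynomial-size sampler. If the concepts and the sampler have circuit size at most $S$, then $\widetilde O(S/\varepsilon^2)$ examples suffice for excess error $\varepsilon$ with constant confidence.*

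The three main theorems of [15] assume, respectively, that $\mathsf{MKTP}$ is easy on average, that $\mathsf{MK^tP}$ is easy on average, and that $\mathsf{MKTP}$ is easy in the worst case. Each assumption supplies the test for $\mathsf{KT}$ that our proof uses. Thus one argument now gives the strongest of their three learnability conclusions from any of the three assumptions. A considerably weaker test is also enough.

**Theorem 2** (Learning from weak tests: Informal version)**.** *Fix $\gamma\in(0,1)$. Suppose an efficient algorithm certifies, for an inverse-polynomial fraction of the $\nu$-bit strings, that their $\mathsf{KT}$-complexity exceeds $\nu-\nu^{1-\gamma}$. Then polynomial-size circuits are agnostically PAC-learnable in polynomial time, from random examples, over every unknown distribution with a polynomial-size sampler.*

### 1.1 Results

Examples are drawn from a distribution $P$ on $\{0,1\}^n\times\{\pm1\}$. We place no restriction on its labels, so they may come from an arbitrary function, as in [15], or be random. The marginal of $P$ on $\{0,1\}^n$ belongs to $\mathsf{Samp}[T]/a$, the class of distributions samplable in time $T$ with $a$ bits of advice.

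An *agnostic learner for $\mathsf{SIZE}[s]$ over $\mathsf{Samp}[T]/a$* is a uniform randomized algorithm that receives $n,s,T,a,\varepsilon,\delta$ and independent examples from $P$. With probability at least $1-\delta$, it outputs a circuit whose error exceeds that of the best function in $\mathsf{SIZE}[s]$ by at most $\varepsilon$. We call it *efficient* if it runs in time $\mathsf{poly}(s,T,a,1/\varepsilon,\log(1/\delta))$. Throughout, $s\ge n\ge2$ and
$$L:=s+T+a .$$

A *$\mathsf{KT}$-test with gap $g$* is a natural property for the threshold $\mathsf{KT}(W)\le |W|-g(|W|)$; see Definition 9. The proofs of the four theorems below are completed in Section 4.4.

#### Learning over unknown efficiently samplable distributions

The formal version of Theorem 1 is as follows.

**Theorem 3.** *Suppose $(\mathsf{MKTP},\mathcal U)\in\mathsf{AvgBPP}$, or more generally that there is a $\mathsf{KT}$-test with gap $O(\log\nu)$. Then there is an efficient agnostic learner for $\mathsf{SIZE}[s]$ over $\mathsf{Samp}[T]/a$ with sample complexity*
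$$O\!\left(\frac{L\cdot\mathsf{polylog}(L/\varepsilon)+\log(1/\delta)}{\varepsilon^2}\right).$$

For $n\le s\le 2^n/n$, Lupanov's bound [25] shows that $\mathsf{SIZE}[s]$ contains all functions of the first $k$ variables, for some $k$ with $2^k=\Omega(s\log s)$. The standard lower bound for agnostic learning [4, Chapter 5] uses noisy labels on a uniformly distributed shattered set. It therefore shows that $\Omega(s\log s/\varepsilon^2)$ examples are necessary for small $\varepsilon$ and $\delta$, even under the uniform distribution and with unlimited time. So Theorem 3 is optimal up to polylogarithmic factors when $T+a=\widetilde O(s)$ and the distribution class contains the uniform distribution.

The formal version of Theorem 2 is next.

**Theorem 4.** *Suppose there is a $\mathsf{KT}$-test with gap $\lceil\nu^{1-\gamma}\rceil$ for a constant $\gamma\in(0,1)$. Then there is an efficient agnostic learner for $\mathsf{SIZE}[s]$ over $\mathsf{Samp}[T]/a$ with sample complexity $O\big((L/\varepsilon^2)^{2/\gamma}+\log(1/\delta)/\varepsilon^2\big)$.*

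The sampling time $T$ enters these bounds because $\mathsf{KT}$ charges for time. With a heuristic for $\mathsf{MK^tP}$, the same proof pays only $\log T$.

**Theorem 5.** *Suppose $(\mathsf{MK^tP},\mathcal U)\in\mathsf{AvgBPP}$. Then there is an efficient agnostic learner for $\mathsf{SIZE}[s]$ over $\mathsf{Samp}[T]/a$ with sample complexity*
$$O\!\left(\frac{s\log s+a+\log(2T/(\varepsilon\delta))}{\varepsilon^2}\right).$$

The table compares these bounds with those stated in [15], for constant $\delta$.

| Result | Assumption | Sampler | Examples |
|---|---|---|---|
| [15, Theorem 4] | $\mathsf{MKTP}$ on average | given | $((s+n)^3\varepsilon^{-26})^{1+o(1)}$ |
| [15, Theorem 5] | $\mathsf{MK^tP}$ on average | unknown | $((s+a+\log T)^3\varepsilon^{-8})^{1+o(1)}$ |
| [15, Theorem 6] | $\mathsf{MKTP}$ in the worst case | unknown | $\mathsf{poly}(s,T,a,1/\varepsilon)$ |
| Theorem 3 | $\mathsf{MKTP}$ on average | unknown | $\widetilde O((s+T+a)/\varepsilon^2)$ |
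| Theorem 5 | $\mathsf{MK^tP}$ on average | unknown | $O((s\log s+a+\log(2T/\varepsilon))/\varepsilon^2)$ |

When $T$ is much larger than $s$, the bounds in the first two rows can be smaller than that of Theorem 3. Those rows require the sampler or the heuristic for $\mathsf{MK^tP}$.

#### Learning over distributions close to samplable ones

The marginal need not be exactly samplable.

**Theorem 6.** *Under the assumption of any one of Theorems 3–5, its conclusion extends to every marginal $D$ such that $\mathrm{KL}(D\,\|\,Q)\le\varepsilon^2/1024$ for some $Q\in\mathsf{Samp}[T]/a$. The sample complexity is $O(\log(2/\delta))$ times the bound of that theorem for constant $\delta$.*

### 1.2 Techniques

We keep the starting point of [19, 15]: labels that correlate with a small circuit make a sample more compressible. With $m$ examples and correlation $\varepsilon$, the saving is about $\varepsilon^2m$ bits. To detect it, we must account for the unlabeled examples to within fewer bits than that, although their distribution is unknown.

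Two things make this difficult for $\mathsf{KT}$. The heuristic has a guarantee only on nearly uniform strings, and the sample can be far from uniform. Also, decoding time counts toward the complexity. A decoder that reads the whole sample loses more than the labels save.

#### 1.2.1 Estimating code length from MKTP

We handle both difficulties with a random linear map $G$ in which every output bit is the parity of logarithmically many input bits. Let $B$ be any set of density $2^{-\sigma}$. If the input length of $G$ exceeds $\sigma$ by a logarithmic term, then $z\oplus G(u)$ is nearly uniform for random $z\in B$ and random $u$, even given $G$ (Lemma 14). We apply this twice.

First, let $B$ be the set of coin sequences on which a sampler outputs a string $Z$. Then, given public randomness, $Z$ has a description whose length is its log-inverse probability plus a logarithmic term. Each coin can be recovered from this description in polylogarithmic time. In particular, recovering one example takes a single run of the sampler.

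Second, mask $Z$ itself, and give $Z\oplus G(u)$ to the heuristic along with the public randomness. If $Z$ has a short local description, this string remains compressible until $u$ becomes long. Conversely, only few strings $Z$ can keep looking compressible for long $u$, since otherwise the lemma would make the masked string nearly uniform.

The length of $u$ at which the heuristic changes its answer thus defines an estimate $F(Z)$ of the code length of $Z$. It satisfies Kraft's inequality up to a polynomial factor. It is also nearly as small as the code length under any locally samplable distribution (Theorem 16).

#### 1.2.2 Learning from code lengths

The reduction from refutation to learning of Kothari and Livni [24], used in [15], cubes the number of examples. We use the numerical values of $F$ instead, together with known tools from online learning.

Suppose that the unlabeled examples are known in advance. To predict the next label, compare the values of $F$ under its two possibilities, filling in the later labels at random. The total gain of this predictor telescopes to the saving in code length. Its predictions can be large real numbers, and online boosting turns them into signs. All rounds of boosting use the same examples. A leave-one-out argument then gives a PAC learner.

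### 1.3 Related Work

The closest work is [15], which follows [19] and [16]. See [17] for a recent survey. Hirahara and Nanashima [21] have since obtained universal inductive inference, and with it distribution learning, from an efficient approximation algorithm for $\mathsf K^t$. Such an algorithm gives a $\mathsf{KT}$-test with logarithmic gap, and we know of no converse. Our main contribution concerns $\mathsf{KT}$; Theorem 5 is a by-product. In [20], the same authors obtain optimal sample complexity for agnostic learning on average over the target, assuming that one-way functions do not exist. Our guarantees hold for every target.

Source coding with public randomness appears in [5]. Allender et al. [3] combine hashing with a division into blocks to bound the $\mathsf{KT}$-complexity of many independent samples. The version in [15, Lemma 39] has overhead $O(m^{3/4}T^3)$ for $m$ samples, apart from the advice. Our overhead depends only polylogarithmically on $m$. For $\mathsf K^t$, worst-case to average-case reductions are due to Hirahara [18]. Lemma 14 is a form of Wyner's soft covering [29] for sparse linear maps, and is related to the sparse extractor families of Bogdanov and Guo [7].

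The learning tools in Section 4 come from earlier work. Prediction by random completion is from [12, 11]. The booster adapts that of Brukhim, Chen, Hazan, and Moran [9], which relabels examples as in [14, 22]. The passage from leave-one-out error to high probability follows [1, 13]. We prove the versions that we need.

## 2 Preliminaries

Logarithms are to base 2, including in $\mathrm{KL}(D\|Q)=\mathbb E_{x\sim D}\log(D(x)/Q(x))$. The notation $\widetilde O(\cdot)$ hides polylogarithmic factors. The density of $B\subseteq\{0,1\}^R$ is $|B|/2^R$.

### 2.1 Average-case Complexity

As in [15], $\mathcal U$ is the family of distributions that pair a uniform string of a given length with given unary parameters.

**Definition 7** ($\mathsf{AvgBPP}$ [8])**.** *A distributional problem $(\Pi,\mathcal U)$ is in $\mathsf{AvgBPP}$ if there is a randomized algorithm with the following properties. Given an instance and $\eta>0$, it runs in time polynomial in the instance length and $1/\eta$, and outputs $0$, $1$, or $\perp$. On every instance, it outputs the wrong bit with probability at most $1/10$. For every setting of the parameters, it outputs $\perp$ with probability less than $1/10$ on all but an $\eta$ fraction of the instances.*

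### 2.2 Time-bounded Kolmogorov Complexity

We fix efficient universal machines, as in [2]. Simulating a fixed multitape machine adds a constant to the description length and multiplies the time by a polylogarithmic factor. Superscripts denote strings to which a machine has random access.

**Definition 8.** *$\mathsf{KT}(W)$ is the minimum of $|d|+t$ such that, within $t$ steps, $U^d(i)$ outputs $W_i$ for each $i\le|W|$ and an end marker for $i=|W|+1$. $\mathsf K^\tau(W)$ is the length of a shortest program that prints $W$ within $\tau$ steps. The language $\mathsf{MKTP}$ consists of the pairs $(W,1^k)$ with $\mathsf{KT}(W)\le k$. The language $\mathsf{MK^tP}$ consists of the triples $(W,1^k,1^\tau)$ with $\mathsf K^\tau(W)\le k$.*

**Definition 9** (Tests)**.** *Let $g\colon\mathbb N\to\mathbb N$ be nondecreasing. A* $\mathsf{KT}$-test with gap $g$ *is a randomized polynomial-time algorithm such that, for some integer $c_0\ge1$ and all sufficiently large $\nu$:*

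1. *on every $W\in\{0,1\}^\nu$ with $\mathsf{KT}(W)\le\nu-g(\nu)$, it says "random" with probability at most $1/3$;*
2. *on at least a $\nu^{-c_0}$ fraction of all $W\in\{0,1\}^\nu$, it says "random" with probability at least $2/3$.*

*A* $\mathsf K^t$-test *takes an additional input $1^\tau$. It satisfies both conditions for every $\tau$, with $\mathsf K^\tau(W)\le\nu-3$ as the hypothesis of the first.*

**Proposition 10.** *If $(\mathsf{MKTP},\mathcal U)\in\mathsf{AvgBPP}$, then there is a $\mathsf{KT}$-test with gap $3$. If $(\mathsf{MK^tP},\mathcal U)\in\mathsf{AvgBPP}$, then there is a $\mathsf K^t$-test. A $\mathsf K^t$-test yields a $\mathsf{KT}$-test with gap $O(\log\nu)$.*

**Proof.** Run the heuristic with threshold $\nu-3$ and $\eta=1/4$, and say "random" exactly when it outputs $0$. On a yes-instance this happens with probability at most $1/10$. By counting descriptions, at most a quarter of the strings are yes-instances. Hence on at least half of the strings it happens with probability at least $4/5$. This proves the first two claims.

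For the third, a local description of $W$ with $|d|+t\le\nu$ can be evaluated at every position. It gives a program of length $|d|+O(\log\nu)$ that prints $W$ in time $\mathsf{poly}(\nu)$. ◀

**Definition 11** (Local distributions)**.** *Let $t\ge1$. A distribution $\mu$ on $\{0,1\}^N$ is* $(a,t)$-local with $M$ coins *if there is a string $d$ of length at most $a$ with the following property. For all $r\in\{0,1\}^M$ and $i\in[N]$, the computation $U^{d,r}(i)$ outputs a bit within $t$ steps, and for uniform $r$, the string $(U^{d,r}(1),\dots,U^{d,r}(N))$ has distribution $\mu$.*

### 2.3 Agnostic PAC-Learning

The class $\mathsf{Samp}[T]/a$ consists of the distributions on $\{0,1\}^n$ sampled by programs of at most $a$ bits, in at most $T$ steps of the universal machine and with $T$ random bits. We count the code of the sampler and the value of $n$ as part of the advice.

The class $\mathsf{SIZE}[s]$ consists of the functions $c\colon\{0,1\}^n\to\{\pm1\}$ with fan-in-two circuits of size at most $s$. Such a circuit has an encoding of $O(s\log s)$ bits, from which a multitape machine can evaluate it in time $\widetilde O(s)$ [27]. In particular, a sampling circuit of size $S$ gives $T,a=\widetilde O(S)$.

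For $h\colon\{0,1\}^n\to[-1,1]$, let $\mathsf{cor}(h)=\mathbb E_{(x,y)\sim P}[y\,h(x)]$. If $h$ takes values in $\{\pm1\}$, its error is $(1-\mathsf{cor}(h))/2$. For $X=(x_1,\dots,x_m)$ and $y\in\{\pm1\}^m$, we write $\langle c(X),y\rangle=\sum_i c(x_i)y_i$.

### 2.4 Probabilistic Inequalities

We use the following consequence of hypercontractivity.

**Lemma 12** (Small-set expansion [26, Section 9.5])**.** *Let $B\subseteq\{0,1\}^R$ have density $\rho$, and let $0\le\theta\le1$. Let $z$ be uniform, and obtain $z'$ by flipping each bit of $z$ independently with probability $(1-\theta)/2$. Then*
$$\Pr[z\in B\text{ and }z'\in B]\le\rho^{2/(1+\theta)}.$$

We also use Hoeffding's and Azuma's inequalities. The latter says that the average of $k$ martingale differences, each at most $4$ in absolute value, exceeds $\lambda$ with probability at most $\exp(-k\lambda^2/32)$.

## 3 Approximating Code Length

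### 3.1 A Sparse Generator

Fix integers $b,\Delta\ge1$, and put $w=128(\Delta+b+1)$.

**Definition 13.** *A* key for output length $R$ *is a string $\kappa$ of $Rw(b+1)$ bits, read as numbers $\kappa(i,j)\in\{0,\dots,2^{b+1}-1\}$ for $i\in[R]$ and $j\in[w]$. For $1\le\ell\le2^b$, let $\ell'$ be the power of two with $2\ell\le\ell'<4\ell$. Given $u\in\{0,1\}^\ell$, pad it with zeros to length $\ell'$, index it from $0$, and define $G_\kappa(u)\in\{0,1\}^R$ by*
$$G_\kappa(u)_i=\bigoplus_{j=1}^{w}u_{\kappa(i,j)\bmod\ell'} .$$

One key serves for all input lengths $\ell$. This matters because the learner will not know the appropriate length.

**Lemma 14** (Sparse covering)**.** *Let $B\subseteq\{0,1\}^R$ have density $\rho>0$, and let $\ell$ be an integer with $\log(1/\rho)+2\Delta\le\ell\le2^b$. Choose a key $\kappa$, a point $z\in B$, and $u\in\{0,1\}^\ell$ independently and uniformly. Then $(\kappa,\,z\oplus G_\kappa(u))$ is within statistical distance $2^{-\Delta/2}$ of uniform.*

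**Proof.** For fixed $\kappa$, let $p_\kappa$ be the distribution of $z\oplus G_\kappa(u)$, and let
$$\chi_\kappa=2^R\sum_v p_\kappa(v)^2-1.$$
By Cauchy–Schwarz, $p_\kappa$ is within $\frac12\sqrt{\chi_\kappa}$ of uniform. By concavity of the square root, it suffices to prove that $\mathbb E_\kappa[\chi_\kappa]\le4\cdot2^{-\Delta}$.

The map $G_\kappa$ is linear, so the collision probability of $p_\kappa$ is $\Pr_{z\in B,u}[z\oplus G_\kappa(u)\in B]/|B|$. Therefore
$$1+\chi_\kappa=\rho^{-2}\Pr_{z\in\{0,1\}^R,\,u}\big[z\in B\text{ and }z\oplus G_\kappa(u)\in B\big].$$

Fix $u$ of Hamming weight $k$. Over a random key, the bits of $G_\kappa(u)$ are independent. Each equals $1$ with probability $(1-\theta_k)/2$, where
$$\theta_k=(1-2k/\ell')^w\quad\text{satisfies}\quad0\le\theta_k\le e^{-kw/(2\ell)}.$$
Put $\sigma=\ell-\Delta$, so that $\sigma\ge\log(1/\rho)$ and $\sigma\ge\ell/2$. Lemma 12 gives
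$$1+\mathbb E_\kappa[\chi_\kappa]\le2^{-\ell}\sum_{k=0}^{\ell}\binom\ell k\,2^{\,\sigma\cdot2\theta_k/(1+\theta_k)}.\tag{1}$$

**Large weights.** For $k\ge\ell/64$, we have $\theta_k\le e^{-w/128}\le2^{-\Delta}/(2\ell)$. The last exponent in (1) is then at most $2^{-\Delta}$. Since $2^x\le1+x$ on $[0,1]$, these terms contribute at most $1+2^{-\Delta}$.

**Small weights.** For $k<\ell/64$, use $2\theta/(1+\theta)\le1-(1-\theta)/2$. The $k$th term of (1), including the factor $2^{-\ell}$, is at most
$$2^{-\Delta}\binom\ell k2^{-\ell(1-\theta_k)/4}.$$
Since $1-e^{-x}\ge\frac12\min\{x,1\}$ for $x\ge0$, we have
$$\ell(1-\theta_k)/4\ge\min\{kw/16,\ \ell/8\}.$$
These terms therefore contribute at most
$$2^{-\Delta}\left((1+2^{-w/16})^\ell+2^{-\ell/8}\sum_{k<\ell/64}\binom\ell k\right)\le3\cdot2^{-\Delta}.$$
For the last inequality, the first summand is at most $2$ because $\ell\,2^{-w/16}\le1/2$. The second is at most $1$ because the binary entropy of $1/64$ is less than $1/8$.

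Adding the two contributions gives $\mathbb E_\kappa[\chi_\kappa]\le4\cdot2^{-\Delta}$. ◀

### 3.2 A Local Source Coding Theorem

**Lemma 15.** *Let $\mathsf{Samp}\colon\{0,1\}^M\to\{0,1\}^N$ have output distribution $\mu$ on a uniform input, and suppose $M+2\Delta\le2^b$. Fix $Z$ in the support of $\mu$, and put $\ell=\lceil\log(1/\mu(Z))\rceil+2\Delta$. With probability at least $1-2^{-\Delta/2}$ over a uniform key $\kappa$ for output length $M$ and a uniform $v\in\{0,1\}^M$, there is $u\in\{0,1\}^\ell$ such that*
$$\mathsf{Samp}(v\oplus G_\kappa(u))=Z.$$

**Proof.** The set $B=\mathsf{Samp}^{-1}(Z)$ has density $\mu(Z)\ge2^{-M}$, so Lemma 14 applies. If $v$ is drawn as $z\oplus G_\kappa(u)$ with $z\in B$, then a suitable $u$ always exists. Replacing $(\kappa,v)$ by a uniform pair changes the probability of this event by at most $2^{-\Delta/2}$. ◀

Any bit of $v\oplus G_\kappa(u)$ can be computed with $O(wb)$ queries to $(\kappa,v,u)$. This is what makes the code useful for $\mathsf{KT}$.

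### 3.3 The Estimator

**Theorem 16.** *Suppose there is a $\mathsf{KT}$-test with gap $g$. Then there are a constant $C$ and a randomized algorithm $\mathsf{Est}$ with the following properties. Given $Z\in\{0,1\}^N$ and $M\ge\max\{N,C\}$, it runs in time $\mathsf{poly}(M)$ and outputs an integer in $[0,N]$. For fixed $N$ and $M$, its expected output $F(Z)$ satisfies:*

1. *$\displaystyle\sum_{Z\in\{0,1\}^N}2^{-F(Z)}\le M^C$.*
2. *For all $a,t\le M$, every distribution $\mu$ that is $(a,t)$-local with $M$ coins, and every $Z$,*
$$F(Z)\le\log\frac1{\mu(Z)}+a+t\log^CM+g(M\log^CM).$$

*Given a $\mathsf K^t$-test instead, the same holds with the bound in Item 2 replaced by $\log(1/\mu(Z))+a+C\log M$.*

**Proof.** By increasing $C$, we may assume that $M$ is sufficiently large. With $c_0$ as in Definition 9, set
$$b=\lceil\log M\rceil+1,\qquad\Delta=(4c_0+10)\lceil\log M\rceil,\qquad\beta=M^{-2c_0}/2.$$
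Then $M+2\Delta\le2^b$ and $2^{-\Delta/2}\le\beta/16$.

**The algorithm.** For $\ell\in[N]$, define the random string
$$W_\ell(Z)=\big(\kappa_1,\ v,\ \kappa_2,\ Z\oplus G_{\kappa_2}(u)\big).$$
Here $\kappa_1$ and $\kappa_2$ are keys for output lengths $M$ and $N$, while $v\in\{0,1\}^M$ and $u\in\{0,1\}^\ell$. All four are independent and uniform. The length $\nu$ of this string does not depend on $\ell$. It satisfies $M\le\nu=O(M\log^2M)$, and hence $\nu\le M^2$.

Amplify the test by majority vote. It then says "random" with probability at most $\beta/16$ on every string with $\mathsf{KT}$-complexity at most $\nu-g(\nu)$. On a uniform string, it says "random" with probability at least $\nu^{-c_0}/2\ge\beta$. Let $\alpha_\ell(Z)$ be the probability that the amplified test says "random" on $W_\ell(Z)$.

The algorithm $\mathsf{Est}$ proceeds as follows.

1. Estimate $\alpha_1(Z),\dots,\alpha_N(Z)$ by sampling. With $\mathsf{poly}(M)$ samples, all estimates are within $\beta/8$ except with probability $1/N$.
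2. Let $\ell^*$ be the largest $\ell$ whose estimate is at most $\beta/4$, or $0$ if there is none. Output $N-\ell^*$.

Since the output lies in $[0,N]$, the event of an inaccurate estimate costs at most $1$ in each bound on $F$ below.

**Proof of Item 1.** Let $B_\ell=\{Z:\alpha_\ell(Z)<\beta/2\}$ for $\ell\in[N]$, and let $B_0=\{0,1\}^N$. We claim that
$$|B_\ell|\le2^{N-\ell+2\Delta}.\tag{2}$$
This is clear for $\ell=0$. If it fails for some $\ell\ge1$, then Lemma 14 applies to $B_\ell$. For uniform $Z\in B_\ell$, the string $W_\ell(Z)$ is then within $\beta/16$ of uniform. So the average of $\alpha_\ell$ over $B_\ell$ is at least $15\beta/16$, which contradicts the definition of $B_\ell$.

Let $\ell(Z)$ be the largest $\ell$ with $Z\in B_\ell$. When the estimates are accurate, $Z\in B_{\ell^*}$. Hence $F(Z)\ge N-\ell(Z)-1$, and (2) gives
$$\sum_Z2^{-F(Z)}\le2\sum_{\ell=0}^N|B_\ell|\,2^{\ell-N}\le2(N+1)2^{2\Delta}\le M^C.$$

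**Proof of Item 2.** We may assume $\mu(Z)>0$. Let $d$ describe $\mu$ as in Definition 11, and put $\ell_1=\lceil\log(1/\mu(Z))\rceil+2\Delta$. By Lemma 15, except with probability $\beta/16$ over $(\kappa_1,v)$, there is $u_1\in\{0,1\}^{\ell_1}$ such that the coins $r=v\oplus G_{\kappa_1}(u_1)$ produce $Z$.

When such a $u_1$ exists, describe $W_\ell(Z)$ by the strings
$$\kappa_1,\quad v,\quad\kappa_2,\quad u_1,\quad u,\quad d,$$
preceded by the code of the decoder and a header of $O(\log M)$ bits containing all lengths and parameters. The total length is at most
$$\nu-N+\ell_1+\ell+a+O(\log M).\tag{3}$$

The decoder finds the end of the string from the header, and it copies the first $\nu-N$ bits directly. For the $i$th of the last $N$ bits, it computes
$$U^{d,r}(i)\oplus G_{\kappa_2}(u)_i .$$
Each query to $r$ is answered from $\kappa_1,v,u_1$ in time $\mathsf{polylog}(M)$. The second summand also takes time $\mathsf{polylog}(M)$. Thus, for a constant $C'$,
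$$\mathsf{KT}(W_\ell(Z))\le\nu-N+\ell_1+\ell+a+\lceil t\log^{C'}M\rceil .$$

Now choose
$$\ell=N-\ell_1-a-\lceil t\log^{C'}M\rceil-g(\nu).$$
If $\ell\ge1$, then $\mathsf{KT}(W_\ell(Z))\le\nu-g(\nu)$ except with probability $\beta/16$. Hence $\alpha_\ell(Z)\le\beta/8$, and accurate estimates give $\ell^*\ge\ell$. If $\ell\le0$, then $\ell^*\ge\ell$ holds trivially. In both cases $F(Z)\le N-\ell+1$, which proves Item 2 for large enough $C$.

**The case of a $\mathsf K^t$-test.** The description above can be decoded in full within a fixed polynomial time $\tau=\mathsf{poly}(M)$. So (3) bounds $\mathsf K^\tau(W_\ell(Z))$. Run the test with this $\tau$, and choose $\ell=N-\ell_1-a-O(\log M)$. The rest of the proof is unchanged. ◀

## 4 Agnostic Learning from Heuristics for K-complexity

Throughout this section, assume that a $\mathsf{KT}$-test with gap $g$ or a $\mathsf K^t$-test exists. Let $\lambda$ be the power of two in $(\varepsilon/8,\varepsilon/4]$, and let $m\ge\lambda^{-2}$ be an integer to be chosen later. For a sufficiently large constant $C_1$, put
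$$N=m(n+1),\qquad M=mL\,\lceil\log(mL)\rceil^{C_1}.$$
We encode a labeled sample $((x_1,y_1),\dots,(x_m,y_m))$ as an $N$-bit string. We write $\mathsf{Est}(X,y)$ and $F(X,y)$ for the quantities of Theorem 16 on this string.

For a sufficiently large constant $C_2$, define the overhead
$$\Gamma=\begin{cases}L\log^{C_2}M+g(M\log^CM)&\text{for a }\mathsf{KT}\text{-test},\\[2pt] C_2\,(a+s\log s+\log M)&\text{for a }\mathsf K^t\text{-test}.\end{cases}$$

### 4.1 Correlation Shortens the Code

**Lemma 17.** *For every $Q\in\mathsf{Samp}[T]/a$, $c\in\mathsf{SIZE}[s]$, $X\in\mathrm{supp}(Q)^m$, and $y\in\{\pm1\}^m$,*
$$F(X,y)\le\log\frac1{Q^m(X)}+m-\lambda\langle c(X),y\rangle+\lambda^2m+\Gamma.$$

**Proof.** Using $\cosh x\le e^{x^2/2}$, we have
$$2^{\lambda-\lambda^2-1}+2^{-\lambda-\lambda^2-1}=2^{-\lambda^2}\cosh(\lambda\ln2)\le2^{-\lambda^2/2}\le1-\lambda^2/4.$$
So there is a multiple $p$ of $\lambda^2/4$ with $p\ge2^{\lambda-\lambda^2-1}$ and $1-p\ge2^{-\lambda-\lambda^2-1}$.

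Let $Q_c$ draw $x\sim Q$ and label it $c(x)$ with probability $p$, and $-c(x)$ otherwise. The label needs $2\log(1/\lambda)+2$ fair coins. For every labeled example $(x,z)$,
$$Q_c(x,z)\ge Q(x)\,2^{\lambda c(x)z-\lambda^2-1}.\tag{4}$$

The product $Q_c^m$ is described by the program for $Q$, the circuit for $c$, the number $p$, and the parameters. This takes $a+O(s\log s+\log(mL))$ bits. To output one bit of the sample, we read the coins of the relevant example, run the sampler once, and evaluate $c$ once. This takes time $L\cdot\mathsf{polylog}(mL)$. These two bounds and the total number of coins are at most $M$. Apply Item 2 of Theorem 16 to $\mu=Q_c^m$, and use (4). ◀

The lemma holds for every label sequence. The noisy labels of $Q_c$ serve only to define a code.

For a distribution $Q$ and $X\in\mathrm{supp}(Q)^m$, define
$$\mathsf{def}_Q(X)=\log\frac1{Q^m(X)}+m-\mathop{\mathbb E}_{y'}F(X,y'),$$
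where $y'$ is uniform in $\{\pm1\}^m$. Lemma 17 then reads
$$\frac{\mathbb E_{y'}F(X,y')-F(X,y)}{\lambda}\ \ge\ \langle c(X),y\rangle-\lambda m-\frac{\Gamma+\mathsf{def}_Q(X)}{\lambda}.\tag{5}$$
For every distribution $D$, convexity and Item 1 of Theorem 16 give
$$\mathop{\mathbb E}_{X\sim D^m}2^{\mathsf{def}_D(X)}\le\sum_X2^{\,m-\mathbb E_{y'}F(X,y')}\le\sum_{X,y'}2^{-F(X,y')}\le M^C.\tag{6}$$

### 4.2 Predicting Labels Sequentially

**Lemma 18.** *There is a randomized $\mathsf{poly}(M)$-time algorithm that is given $X=(x_1,\dots,x_m)$ and, in each round $i\in[m]$, outputs $p_i\in\{\pm1\}$ before seeing $y_i$. For every $Q\in\mathsf{Samp}[T]/a$, $c\in\mathsf{SIZE}[s]$, $X\in\mathrm{supp}(Q)^m$, and fixed $y\in\{\pm1\}^m$,*
$$\sum_{i=1}^my_i\,\mathbb E[p_i]\ \ge\ \langle c(X),y\rangle-2\lambda m-\frac{\Gamma+\mathsf{def}_Q(X)}\lambda .$$

**Proof.** Write $\mathcal R=\lambda m+(\Gamma+\mathsf{def}_Q(X))/\lambda$.

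**The base predictor.** Given labels $z_{<i}$, draw $z'_{>i}$ uniformly and output
$$q=\frac{\mathsf{Est}(X,(z_{<i},-1,z'_{>i}))-\mathsf{Est}(X,(z_{<i},+1,z'_{>i}))}{2\lambda}.$$
This is an integer with $|q|\le N/(2\lambda)$. Denote its expectation by $\bar q(z_{<i})$.

Let $V(z_{\le i})$ be the average of $F(X,\cdot)$ over all completions of $z_{\le i}$. Since $V(z_{<i})$ is the average of $V(z_{<i},+1)$ and $V(z_{<i},-1)$,
$$z_i\,\bar q(z_{<i})=\frac{V(z_{<i})-V(z_{\le i})}{\lambda}.$$
Summing over $i$ and applying (5), we get, for every $z\in\{\pm1\}^m$,
$$\sum_{i=1}^mz_i\big(\bar q(z_{<i})-c(x_i)\big)\ge-\mathcal R.\tag{7}$$

**The booster.** Let $A$ be the least power of two with $A\ge N/(2\lambda)+1$. Put $J=(A/\lambda)^2$ and $\eta=\lambda/A^2$. We keep $J$ label sequences $z^1,\dots,z^J$, initially empty. Round $i$ proceeds as follows.

1. For each $j\in[J]$, run the base predictor on $z^j_{<i}$ with fresh coins, obtaining $q_i^j$.
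2. Let $\hat q_i=\frac1J\sum_jq_i^j$. Output a random sign $p_i$ whose mean is $\hat q_i$ truncated to $[-1,1]$.
3. On seeing $y_i$, put $\varphi_i^j=y_iq_i^j-1$. Set $\pi_i^1=0$, and let $\pi_i^{j+1}$ be $\pi_i^j-\eta\varphi_i^j$ truncated to $[0,1]$.
4. For each $j$, append to $z^j$ a fresh random sign $z_i^j$ with mean $\pi_i^jy_i$.

All probabilities in these steps are dyadic rationals with $O(\log M)$ bits, so they can be sampled exactly.

**Analysis.** Fix a round, and omit the subscript $i$. For $\pi\in\{0,1\}$, truncation does not increase the distance to $\pi$. Since $|\varphi^j|\le A$,
$$(\pi^{j+1}-\pi)^2\le(\pi^j-\pi)^2-2\eta\varphi^j(\pi^j-\pi)+\eta^2A^2 .$$
Summing over $j$ gives
$$\sum_j\varphi^j(\pi^j-\pi)\le\frac1{2\eta}+\frac{\eta JA^2}2=\lambda J.$$
Taking the better of the two values of $\pi$, we obtain
$$\frac1J\sum_j(1+\pi^j\varphi^j)\le\min\{1,y\hat q\}+\lambda\le y\,\mathbb E[p\mid\hat q]+\lambda .$$
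On the other hand, $\pi^j\in[0,1]$ and $yc(x)\le1$, so
$$1+\pi^j\varphi^j=\pi^jyq^j+(1-\pi^j)\ge yc(x)+\pi^jy\,(q^j-c(x)).$$
Restoring the subscript and taking expectations,
$$y_i\,\mathbb E[p_i]\ge y_ic(x_i)-\lambda+\frac1J\sum_j\mathbb E\big[\pi_i^jy_i(q_i^j-c(x_i))\big].\tag{8}$$

Condition on the earlier rounds and on $q_i^1,\dots,q_i^{j-1}$. This fixes $\pi_i^j$ and $z^j_{<i}$. The conditional mean of $q_i^j$ is $\bar q(z^j_{<i})$, and that of $z_i^j$ is $\pi_i^jy_i$. Therefore
$$\mathbb E\big[\pi_i^jy_i(q_i^j-c(x_i))\big]=\mathbb E\big[z_i^j(\bar q(z^j_{<i})-c(x_i))\big].$$
Sum (8) over $i$ and apply (7) to each $z^j$. The result is
$$\sum_iy_i\mathbb E[p_i]\ge\langle c(X),y\rangle-\lambda m-\mathcal R,$$
as claimed. ◀

### 4.3 Learning from Random Examples

**Theorem 19.** *Suppose $m$ satisfies*
$$\lambda^2m\ge\Gamma+C\log M+\log(5/\delta)+4.\tag{9}$$
*There is an algorithm that runs in time $\mathsf{poly}(M)$, draws $m+O(\varepsilon^{-2}\log(2/(\varepsilon\delta)))$ examples from $P$, and outputs a circuit $h$. Let $D$ be the marginal of $P$. The error of $h$ is at most the least error in $\mathsf{SIZE}[s]$ plus $\varepsilon$*

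1. *with probability at least $1-\delta$, if $D\in\mathsf{Samp}[T]/a$;*
2. *with probability at least $3/4-\delta$, if $\mathrm{KL}(D\|Q)\le\varepsilon^2/256$ for some $Q\in\mathsf{Samp}[T]/a$.*

**Proof.** Fix $c\in\mathsf{SIZE}[s]$ of least error. In the first case, put $Q=D$. In both cases, $\mathrm{supp}(D)\subseteq\mathrm{supp}(Q)$.

**The learner.** Given a list $S$ of at least $m-1$ labeled examples, we define a random hypothesis $h_{S,\omega}$. The random choice $\omega$ consists of an ordered tuple of $m-1$ distinct positions of $S$, an index $i\in[m]$, and coins for the algorithm of Lemma 18, all uniform. On input $x$, the hypothesis inserts $x$ into the tuple at position $i$. It runs that algorithm through round $i$, supplying the first $i-1$ labels, and outputs $p_i$.

For fixed $S$ and $\omega$, this is computed by a circuit of size $\mathsf{poly}(M)$. The function $\bar h_S=\mathbb E_\omega h_{S,\omega}$ does not depend on the order of $S$.

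Let $k=\lceil32\lambda^{-2}\ln(5/\delta)\rceil$ and $I=\{m+1,\dots,m+k\}$. The learner proceeds as follows.

1. Draw examples $(x_1,y_1),\dots,(x_{m+k},y_{m+k})$. Let $S_\ell$ be the list of the first $\ell$ of them.
2. Draw $k$ independent candidates $h_{S_{\ell-1},\omega}$, each with a uniform $\ell\in I$ and a fresh $\omega$.
3. Draw $O(\lambda^{-2}\log(k/\delta))$ further examples. Output the candidate with the fewest mistakes on them.

**Leave-one-out analysis.** For $\ell\in I$, put
$$\xi_\ell=y_\ell\big(\bar h_{S_{\ell-1}}(x_\ell)-c(x_\ell)\big)\in[-2,2].$$
Given $S_{\ell-1}$, its mean is $\mathsf{cor}(\bar h_{S_{\ell-1}})-\mathsf{cor}(c)$. By Azuma's inequality, except with probability $\delta/5$,
$$\frac1k\sum_{\ell\in I}\mathsf{cor}(\bar h_{S_{\ell-1}})\ge\mathsf{cor}(c)+\frac1k\sum_{\ell\in I}\xi_\ell-\lambda.\tag{10}$$

Let $\mathcal F_\ell$ be the $\sigma$-algebra generated by the multiset of entries of $S_\ell$ and by the examples at positions $\ell+1,\dots,m+k$. Then $\mathcal F_\ell\subseteq\mathcal F_{\ell-1}$, and $\xi_\ell$ is $\mathcal F_{\ell-1}$-measurable. Azuma's inequality, applied in decreasing order of $\ell$, shows that except with probability $\delta/5$,
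$$\frac1k\sum_{\ell\in I}\xi_\ell\ge\frac1k\sum_{\ell\in I}\mathbb E[\xi_\ell\mid\mathcal F_\ell]-\lambda.\tag{11}$$

Given $\mathcal F_\ell$, the example $(x_\ell,y_\ell)$ is a uniform entry of $S_\ell$. Inserting it as prescribed by $\omega$ produces a uniform ordered tuple of $m$ distinct entries of $S_\ell$. The insertion index is uniform and independent of this tuple. Hence Lemma 18 gives
$$\mathbb E[\xi_\ell\mid\mathcal F_\ell]\ge-2\lambda-\frac{\Gamma+\Lambda^{(\ell)}}{\lambda m},$$
where $\Lambda^{(\ell)}$ is the average of $\mathsf{def}_Q(X)$ over these tuples.

Let $\Lambda$ be the average of $\Lambda^{(\ell)}$ over $\ell\in I$. With (10) and (11), we obtain
$$\frac1k\sum_{\ell\in I}\mathsf{cor}(\bar h_{S_{\ell-1}})\ge\mathsf{cor}(c)-4\lambda-\frac{\Gamma+\Lambda}{\lambda m}.\tag{12}$$

**Bounding $\Lambda$.** The variable $\Lambda$ is a fixed convex combination of values $\mathsf{def}_Q(X)$, and each tuple $X$ in the combination has distribution $D^m$. Write $\Lambda=\Lambda_0+\Lambda_1$ according to
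$$\mathsf{def}_Q(X)=\mathsf{def}_D(X)+\log\frac{D^m(X)}{Q^m(X)}.$$
By convexity and (6), $\mathbb E[2^{\Lambda_0}]\le M^C$. So $\Lambda_0\le C\log M+\log(5/\delta)$ except with probability $\delta/5$.

In the first case of the theorem, $\Lambda_1=0$. In the second, $\mathbb E[\Lambda_1]=m\,\mathrm{KL}(D\|Q)\le\lambda^2m/4$, and convexity gives $\mathbb E[2^{-\Lambda_1}]\le1$. Since $\max\{x,0\}\le x+2^{-x}$ for all real $x$,
$$\mathbb E\big[\max\{\Lambda_1,0\}\big]\le\lambda^2m/4+1.$$
By Markov's inequality, $\Lambda_1\le\lambda^2m+4$ except with probability $1/4$.

When these bounds hold, (9) implies $\Gamma+\Lambda\le2\lambda^2m$. The right side of (12) is then at least $\mathsf{cor}(c)-6\lambda$.

**Selecting a hypothesis.** Given $S_{m+k}$, the correlations of the candidates are independent, and their mean is the left side of (12). By Hoeffding's inequality, except with probability $\delta/5$, some candidate has correlation at least $\mathsf{cor}(c)-7\lambda$. Except with a further probability $\delta/5$, Step 3 estimates all $k$ correlations to within $\lambda/2$.

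The output then has correlation at least $\mathsf{cor}(c)-8\lambda$, so its excess error is at most $4\lambda\le\varepsilon$. The failure probabilities sum to $\delta$ in the first case and to $\delta+1/4$ in the second. Finally, (9) gives $k=O(m)$, so the running time is $\mathsf{poly}(M)$. ◀

### 4.4 Choosing the Sample Size

It remains to satisfy (9). In each case below, the additional examples of Theorem 19 fit within the claimed bound, and $M=\mathsf{poly}(L,1/\varepsilon,\log(1/\delta))$.

**Proof of Theorem 3.** By Proposition 10, we may assume a $\mathsf{KT}$-test with gap $O(\log\nu)$. Put $x=\log(5/\delta)$. The right side of (9) is at most $L\cdot\mathsf{polylog}(mL)+x$.

If $x\le(L/\varepsilon)^2$, then (9) holds for some $m=(L\cdot\mathsf{polylog}(L/\varepsilon)+O(x))/\varepsilon^2$, because $\log(mL)=O(\log(L/\varepsilon))$ for such $m$. Otherwise it holds for some $m=O(x/\varepsilon^2)$, because then $L\cdot\mathsf{polylog}(mL)\le\sqrt x\cdot\mathsf{polylog}(x)$. Apply Item 1 of Theorem 19. ◀

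**Proof of Theorem 4.** With gap $\lceil\nu^{1-\gamma}\rceil$,
$$\Gamma+C\log M+4\le\big(L+(mL)^{1-\gamma}\big)\,\mathsf{polylog}(mL).$$
For $m\ge L$, this is $O(Lm^{1-\gamma/2})$. It is therefore at most $\lambda^2m/2$ once $m$ exceeds a suitable constant times $(L/\varepsilon^2)^{2/\gamma}$. Taking also $m\ge2\lambda^{-2}\log(5/\delta)$ ensures (9). Apply Item 1 of Theorem 19. ◀

**Proof of Theorem 5.** Proposition 10 gives a $\mathsf K^t$-test. The right side of (9) is then $O(a+s\log s+\log(mL)+\log(1/\delta))$. So (9) holds for some $m$ within the stated bound. Apply Item 1 of Theorem 19. ◀

**Proof of Theorem 6.** Use the algorithm of Theorem 19 with accuracy $\varepsilon/2$, failure parameter $1/4$, and $m$ chosen as in the relevant proof above. Since $(\varepsilon/2)^2/256=\varepsilon^2/1024$, Item 2 shows that it achieves excess error $\varepsilon/2$ with probability at least $1/2$.

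Run it $\lceil\log(2/\delta)\rceil$ times on fresh examples. Some run succeeds except with probability $\delta/2$. With $O(\varepsilon^{-2}\log(2/\delta))$ further examples, estimate the errors of all the outputs to within $\varepsilon/4$, except with probability $\delta/2$. Return the output with the least estimated error. ◀

## 5 Open questions

We have not obtained a learner from a heuristic for $\mathsf{MCSP}$. Our argument needs descriptions that store raw data with almost no overhead and allow fast access to many stored bits. We do not know how to obtain this precision for the gate count of single-output circuits. Does an errorless heuristic for $\mathsf{MCSP}$ give a uniform polynomial-time learner from random examples?

Theorem 3 is nearly linear in the sampling time $T$, while Theorem 5 depends on it only logarithmically. Can a heuristic for $\mathsf{MKTP}$ give the logarithmic dependence? This would follow if $(\mathsf{MKTP},\mathcal U)\in\mathsf{AvgBPP}$ implied $(\mathsf{MK^tP},\mathcal U)\in\mathsf{AvgBPP}$, an implication that we also leave open.
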